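\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand*{\kw}[1]{\mathop{\textup{\textbf{#1}}}}
\newcommand{\summary}[1]{\textrm{\textbf{\textup{#1}}}}
\newcommand{\bigO}{\mathop{\mathrm{O}}\nolimits}
\newcommand*{\Zset}{\mathbb{Z}}
\newcommand*{\Qset}{\mathbb{Q}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\org}{\mathsf{o}}
\newcommand*{\wT}{w_{\mathrm{T}}}
\newcommand*{\GT}{G_{\mathrm{T}}}
\newcommand*{\bari}{\overline{\imath}}
\newcommand*{\barj}{\overline{\jmath}}
\newcommand*{\bark}{\overline{k}}
\newcommand{\defeq}{\mathrel{\mathord{:}\mathord{=}}}
\newcommand*{\closure}{\mathop{\mathrm{closure}}\nolimits}
\newcommand*{\tightclosure}{\mathop{\text{\rm T-closure}}\nolimits}
\spnewtheorem*{delayedproof}{Proof}{\bfseries}{\rmfamily}

\begin{document}

\title{A Short Proof of the Tight Closure Theorem\\
       for Integer Octagonal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
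\institute{}
\maketitle

\begin{abstract}
Integer octagonal constraints place integer bounds on integer variables
and on their pairwise sums and differences.
Bagnara, Hill and Zaffanella showed that the canonical form of a
satisfiable system of such constraints, its \emph{tight closure},
is obtained by computing shortest paths and then updating each weight once.
In this paper we give a short proof of their theorem.
When a node for the constant $0$ is added to the graph, the updated
weights are themselves shortest-path distances, so that their triangle
inequality needs no verification.
The only calculation left is to halve and round one inequality.
The same argument justifies the accompanying consistency test and
leads to a construction of integer solutions attaining each finite
bound of the tight closure.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An \emph{integer octagonal constraint}, or \emph{UTVPI integer
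constraint}, is an inequality $\pm x \pm y \leq d$ or $\pm x \leq d$
in which the variables and the bound are integers.
Static analyzers based on the octagon domain~\cite{Mine06} store a system
of such constraints in $n$ variables as a weighted graph on $2n$ nodes.
To compare, join or project systems precisely, they need the best bound
that a system entails for each sum and difference.
The graph of these bounds is the \emph{tight closure}.

The first closure procedures~\cite{HarveyS97,JaffarMSY94} add one
constraint at a time and take $\bigO(n^4)$ operations on dense systems.
In 2005, Lahiri and Musuvathi~\cite{LahiriM05} gave a cubic
satisfiability test and outlined a cubic closure procedure.
In 2007, Bagnara, Hill and Zaffanella~\cite[Theorem~2]{BagnaraHZ07}
showed that shortest-path closure followed by one explicit update
gives the tight closure, provided the updated graph is consistent.
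Their proof takes a minimal counterexample and follows the effect of
each inference rule on shortest paths; it rests on five lemmas.
A second theorem, deduced from a result of~\cite{LahiriM05},
supplies the consistency test.

Other treatments have appeared since.
The journal version~\cite{BagnaraHZ09} uses an intermediate notion of
weak closure, on which Jourdan~\cite{Jourdan17} built sparse algorithms
verified in Coq.
Schutt and Stuckey~\cite{SchuttS10} derived the corresponding criteria
for satisfiability and entailment from the completeness theorem
of~\cite{JaffarMSY94}.
Schwarz and Seidl~\cite{SchwarzS23} obtained a different cubic algorithm
from a general theory of $2$-projective domains.
The simplest earlier proof we know, and the closest to ours, is due to
Chawdhary, Robbins and King~\cite[Lemma~6.1]{ChawdharyRK19}.
They verify directly that the updated weights satisfy the triangle
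inequality, with cases for the term that attains each minimum and
subcases for the parity of the weights being halved.

In this paper we also show directly that the updated graph is closed,
but we do so by recognizing its weights as distances.
We add an \emph{origin} node, standing for the constant $0$, and join it
to the other nodes by the rounded unary bounds.
If these bounds do not contradict each other, a path gains nothing by
passing through any node other than the origin.
Apart from the hypotheses, this fact amounts to one inequality and its
mirror image, and that inequality has a one-line proof in which parity
plays no role.
Both theorems of~\cite{BagnaraHZ07} follow at once.
We assume only textbook facts about shortest paths.

The results themselves are known, and so are the separate ingredients.
A node for $0$ is standard for difference
constraints~\cite{DechterMP91,Mine01}.
The rounded bounds are the \emph{bounds function} of~\cite{SchuttS10},
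and our inequality is a numerical form of the observation,
made there in Lemma~5, that rounding can be postponed until after
transitive closure.
Our contribution is the proof obtained by putting the two together.

Section~\ref{sec:preliminaries} fixes the notation for weighted graphs,
and Section~\ref{sec:rational} explains how they encode octagonal
constraints.
Section~\ref{sec:integer} states and proves the tight closure theorem,
and then uses the origin to construct integer solutions.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

A \emph{graph} $G = (\cN, w)$ consists of a finite set $\cN$ of nodes
and a weight function
$w \colon \cN \times \cN \to \Qset \cup \{+\infty\}$.
It is an \emph{integer} graph if its finite weights are integers.
Addition, doubling, halving and rounding leave $+\infty$ unchanged,
and we count $+\infty$ as even.
We write $(\cN, w') \unlhd (\cN, w)$ if $w' \leq w$ pointwise.

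A \emph{path} is any sequence of nodes $i_0 \cdots i_p$ with $p \geq 1$.
Its \emph{inner} nodes are $i_1, \ldots, i_{p-1}$, its \emph{weight} is
the possibly infinite sum $\sum_{q=1}^{p} w(i_{q-1}, i_q)$,
and it is a \emph{cycle} if $i_0 = i_p$.
A valuation $\rho \colon \cN \to \Qset$ \emph{satisfies} $G$ if
$\rho(i) - \rho(j) \leq w(i,j)$ for all $i, j \in \cN$.
A graph is \emph{consistent} if some valuation satisfies it or,
equivalently, if no cycle has negative weight~\cite{CormenLR90}.

\begin{definition}
\summary{(Closed graph.)}
A graph $(\cN, w)$ is \emph{closed} if, for all $i,j,k \in \cN$,
we have $w(i,i) = 0$ and
\begin{equation}
\label{eq:triangle}
  w(i,j) \leq w(i,k) + w(k,j).
\end{equation}
\end{definition}
In a closed graph every path from $i$ to $j$ weighs at least $w(i,j)$.
Taking $j = i$ shows that closed graphs are consistent.

For a consistent graph $G$, let $\closure(G)$ be the graph that gives
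each pair $(i,i)$ weight $0$ and each other pair $(i,j)$ the least
weight of a path from $i$ to $j$ in $G$.
This graph is closed and $\closure(G) \unlhd G$.
Summing along paths shows that it is satisfied by the same valuations
as $G$ and has the same closed graphs below it.
With $\bigO(|\cN|^3)$ arithmetic operations, the Floyd-Warshall algorithm
computes $\closure(G)$ if $G$ is consistent, and produces a negative
diagonal entry otherwise~\cite{CormenLR90}.

\section{Rational Octagonal Graphs}
\label{sec:rational}

Given variables $v_0, \ldots, v_{n-1}$, let
$\cN \defeq \{0, \ldots, 2n-1\}$.
Following~\cite{Mine06}, node $2q$ stands for $v_q$ and node $2q+1$
for $-v_q$, and $i \mapsto \bari$ exchanges the two nodes of each
variable.
A bound on a sum or difference of two variables is then a bound on a
difference of nodes, while $w(i, \bari)$ bounds \emph{twice} the value
of node $i$.
A \emph{solution} of $G$ is a valuation $\rho$ that satisfies $G$ and has
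$\rho(\bari) = -\rho(i)$ for all $i$.
For such valuations, the pairs $(i,j)$ and $(\barj, \bari)$ describe the
same quantity.

\begin{definition}
\summary{(Octagonal graph.)}
A graph $(\cN, w)$ is \emph{coherent} if $w(i,j) = w(\barj, \bari)$ for
all $i,j \in \cN$.
It is \emph{octagonal} if it is coherent and consistent.
\end{definition}

Two unary bounds can be added to give a binary one, an inference
that~\eqref{eq:triangle} does not capture.

\begin{definition}
\summary{(Strongly closed graph.)}
A closed octagonal graph $(\cN, w)$ is \emph{strongly closed} if,
for all $i, j \in \cN$,
\begin{equation}
\label{eq:strong}
  2 w(i,j) \leq w(i, \bari) + w(\barj, j).
\end{equation}
The \emph{strong closure} of an octagonal graph $G$ is the least upper
bound of the strongly closed graphs $G' \unlhd G$.
\end{definition}

\section{Integer Octagonal Graphs}
\label{sec:integer}

We call a graph \emph{$\Zset$-consistent} if it has an integer solution.
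For an integer solution $\rho$, the difference
$\rho(i) - \rho(\bari) = 2\rho(i)$ is even, so an odd weight
$w(i, \bari)$ is never the best bound.

\begin{definition}
\summary{(Tightly closed graph.)}
A strongly closed integer graph $(\cN, w)$ is \emph{tightly closed} if
$w(i, \bari)$ is even for all $i \in \cN$.
The \emph{tight closure} $\tightclosure(G)$ of a coherent graph $G$ is
the least upper bound of the tightly closed graphs $G' \unlhd G$;
it is $\bot$ if there are none.
\end{definition}

The following statement contains Theorems~2 and~3 of~\cite{BagnaraHZ07}.

\begin{theorem}
\label{thm:main}
Let $G = (\cN, w)$ be a closed integer octagonal graph.
For $i, j \in \cN$, put
\[
  h(i) \defeq \Bigl\lfloor \frac{w(i, \bari)}{2} \Bigr\rfloor,
  \qquad
  \wT(i,j) \defeq \min \bigl\{ w(i,j),\; h(i) + h(\barj) \bigr\},
\]
and let $\GT \defeq (\cN, \wT)$. If
\begin{equation}
\label{eq:test}
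  h(k) + h(\bark) \geq 0 \quad \text{for all $k \in \cN$,}
\end{equation}
then $\GT$ is a tightly closed octagonal graph and
$\GT = \tightclosure(G)$.
Otherwise $\GT$ is inconsistent and $\tightclosure(G) = \bot$.
In particular, $\GT = \tightclosure(G)$ whenever $\GT$ is an
octagonal graph.
\end{theorem}

Informally, $h(i)$ is an upper bound for $i - 0$ and $h(\barj)$ is an
upper bound for $0 - j$, so their sum should be the weight of a path
through a node for $0$.
Accordingly, we add a new node $\org$, the \emph{origin}, with
$\overline{\org} \defeq \org$, and extend $w$ to
$\cN^\circ \defeq \cN \cup \{\org\}$ by
\[
  w(i, \org) \defeq h(i), \qquad
  w(\org, i) \defeq h(\bari), \qquad
  w(\org, \org) \defeq 0 \qquad (i \in \cN).
\]
The graph $G^\circ \defeq (\cN^\circ, w)$ is coherent.
We need one lemma, which says that every node except the origin can
be bypassed.

\begin{lemma}
\label{lem:bypass}
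Let $G$ be a closed integer octagonal graph satisfying~\eqref{eq:test}.
Then $w(i,j) \leq w(i,k) + w(k,j)$ for all $i, j \in \cN^\circ$ and
$k \in \cN$.
\end{lemma}
\begin{proof}
For $i, j \in \cN$ this is hypothesis~\eqref{eq:triangle}, and for
$i = j = \org$ it is hypothesis~\eqref{eq:test}.
By coherence, we may therefore assume that $i \in \cN$ and $j = \org$.
As $G$ is closed and coherent,
\begin{equation}
\label{eq:key}
  w(i, \bari)
    \leq w(i,k) + w(k, \bark) + w(\bark, \bari)
    = 2 w(i,k) + w(k, \bark).
\end{equation}
Halve and round down.
Since $w(i,k) \in \Zset \cup \{+\infty\}$, the result is
$h(i) \leq w(i,k) + h(k)$, which is the claim.
\qed
\end{proof}

\begin{delayedproof}[of Theorem~\ref{thm:main}]
Let $G' = (\cN, w') \unlhd G$ be tightly closed.
As $w'(i, \bari)$ is even, it is at most $2h(i)$,
so~\eqref{eq:strong} gives $w'(i,j) \leq h(i) + h(\barj)$.
Thus every such $G'$ satisfies $G' \unlhd \GT$.
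If~\eqref{eq:test} fails at $k$, then $\wT(k,k) < 0$; hence $\GT$ is
inconsistent and no such $G'$ exists.

Now assume~\eqref{eq:test}.
As $\GT \unlhd G$, it remains to see that $\GT$ is tightly closed.
Take a path in $G^\circ$ from $i \in \cN$ to $j \in \cN$ and delete,
one at a time, its inner nodes other than $\org$.
By Lemma~\ref{lem:bypass} the weight does not increase, and what remains
is $i\,j$ or $i\,\org \cdots \org\,j$, of weight $w(i,j)$ or
$h(i) + h(\barj)$.
Therefore
\begin{equation}
\label{eq:distance}
  \text{$\wT(i,j)$ is the least weight of a path from $i$ to $j$
        in $G^\circ$.}
\end{equation}
Since paths can be concatenated, $\wT$ satisfies the triangle inequality.
By~\eqref{eq:test} we have $\wT(i,i) = 0$, so $\GT$ is closed and hence
consistent.
The rest can be read from the formula for $\wT$: the graph $\GT$ is
integer and coherent, $\wT(i, \bari) = 2h(i)$ is even, and
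$2\wT(i,j) \leq 2h(i) + 2h(\barj) = \wT(i, \bari) + \wT(\barj, j)$.
\qed
\end{delayedproof}

Note that the argument also covers closed octagonal graphs with rational
weights, on taking $h(i) \defeq w(i, \bari)/2$.
Condition~\eqref{eq:test} then follows from~\eqref{eq:triangle}.
With the references to rounding, integrality and evenness removed,
the proof shows that the same update gives the strong closure,
a result of~\cite{BagnaraHMZ05}.

The proof of the tight closure theorem is complete.
To use it as a decision procedure, one also needs to know that the tight
closure describes the integer solutions exactly.
This is known (see~\cite[Section~3.5]{Jourdan17}
and~\cite[Theorems~3 and~4]{SchuttS10}).
We include a proof because, once the origin is present, the
node-by-node construction used for difference
constraints~\cite{DechterMP91} applies almost unchanged.

\begin{theorem}
\label{thm:solutions}
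A closed integer octagonal graph $G$ is $\Zset$-consistent if and only
if~\eqref{eq:test} holds.
In that case, for all $i, j \in \cN$,
\[
  \wT(i,j)
    = \sup \bigl\{\, \rho(i) - \rho(j) \bigm|
             \text{$\rho$ is an integer solution of $G$} \,\bigr\}.
\]
\end{theorem}
\begin{proof}
An integer solution has $2\rho(i) \leq w(i, \bari)$, and so
$\rho(i) \leq h(i)$, for all $i$.
Hence $\rho(i) - \rho(j) = \rho(i) + \rho(\barj) \leq \wT(i,j)$.
For $i = j$ this gives~\eqref{eq:test}.

Conversely, assume~\eqref{eq:test}, and extend $\wT$ to $\cN^\circ$ by
letting it agree with $w$ on pairs that contain $\org$.
The argument for~\eqref{eq:distance} applies to these pairs too, so
$(\cN^\circ, \wT)$ is closed and coherent.
A \emph{partial solution} is a map $\rho \colon S \to \Zset$, where
$\org \in S \subseteq \cN^\circ$ and $\overline{S} = S$, such that
$\rho(\overline{a}) = -\rho(a)$ and $\rho(a) - \rho(b) \leq \wT(a,b)$
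for all $a, b \in S$.
Given a partial solution and a node $k \notin S$, choose an integer
$\rho(k)$ with
\begin{equation}
\label{eq:range}
  \max_{a \in S} \bigl( \rho(a) - \wT(a,k) \bigr)
    \leq \rho(k)
    \leq \min_{b \in S} \bigl( \rho(b) + \wT(k,b) \bigr),
\end{equation}
and put $\rho(\bark) \defeq -\rho(k)$.
The choice is possible because all finite terms are integers and
$\rho(a) - \rho(b) \leq \wT(a,b) \leq \wT(a,k) + \wT(k,b)$.
The constraints between $S$ and $k$ hold by~\eqref{eq:range}, and those
between $S$ and $\bark$ follow by coherence.
Taking $a = b = \org$ gives $-h(\bark) \leq \rho(k) \leq h(k)$;
doubled, these are the two constraints between $k$ and $\bark$.
So we again have a partial solution.
Starting from $\rho(\org) = 0$ and repeating this step, we obtain an
integer solution of $\GT$, and thus of $G$.

Finally, let $c \leq \wT(i,j)$ be an integer; we arrange that
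$\rho(i) - \rho(j) \geq c$.
Assign node $j$ first, so that
\begin{equation}
\label{eq:room}
  \rho(j) + c \leq \rho(b) + \wT(i,b)
    \quad \text{for all $b \in \{\org, j, \barj\}$.}
\end{equation}
If $h(\barj) = +\infty$, any sufficiently negative $\rho(j)$ will do.
Otherwise take $\rho(j) \defeq -h(\barj)$; then
$\rho(b) - \rho(j) = \wT(b,j)$ for all three nodes $b$,
and~\eqref{eq:room} follows from the triangle inequality.
If $i \in \{j, \barj\}$, then~\eqref{eq:room} with $b = i$ is the
required inequality.
If not, assign $i$ next: by~\eqref{eq:room}, the range~\eqref{eq:range}
contains an integer $\rho(i) \geq \rho(j) + c$.
The remaining nodes are assigned as before.
\qed
\end{proof}

\begin{figure}
\begin{align*}
& \kw{function} \; \texttt{tight\_closure}(\kw{var} \; w) : \kw{bool} \\
& \qquad \{ \text{ Shortest paths through $\cN$: $\bigO(n^3)$ } \} \\
& \qquad \kw{for} \; i \in \cN \; \kw{do} \;
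    w[i,i] := \min\bigl(w[i,i], 0\bigr); \\
& \qquad \kw{for} \; k \in \cN \; \kw{do} \\
& \qquad\qquad \kw{for} \; i, j \in \cN \; \kw{do} \;
    w[i,j] := \min\bigl(w[i,j], w[i,k] + w[k,j]\bigr); \\
& \qquad \kw{if} \; w[i,i] < 0 \text{ for some $i$} \;
    \kw{return} \; \mathrm{false}; \\
& \qquad \{ \text{ Attach the origin: $\bigO(n)$ } \} \\
& \qquad \kw{for} \; i \in \cN \; \kw{do} \;
    h[i] := \bigl\lfloor w[i,\bari]/2 \bigr\rfloor; \\
& \qquad \kw{if} \; h[i] + h[\bari] < 0 \text{ for some $i$} \;
    \kw{return} \; \mathrm{false}; \\
& \qquad \{ \text{ Shortest paths through the origin: $\bigO(n^2)$ } \} \\
& \qquad \kw{for} \; i, j \in \cN \; \kw{do} \;
    w[i,j] := \min\bigl(w[i,j], h[i] + h[\barj]\bigr); \\
& \qquad \kw{return} \; \mathrm{true};
\end{align*}
\caption{The algorithm of Bagnara, Hill and Zaffanella, with the
origin made explicit}
\label{fig:algorithm}
\end{figure}

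Figure~\ref{fig:algorithm} presents the algorithm of~\cite{BagnaraHZ07}
in these terms.
Its last loop is one more Floyd-Warshall iteration, with pivot $\org$,
and the test before that loop looks for a negative cycle
$\org\,i\,\org$.

\begin{corollary}
Given a coherent integer graph $G$ on $2n$ nodes, the algorithm in
Figure~\ref{fig:algorithm} performs $\bigO(n^3)$ arithmetic operations.
It returns `$\mathrm{true}$' exactly when $G$ is $\Zset$-consistent,
and then leaves $\tightclosure(G)$ in $w$.
\end{corollary}
\begin{proof}
An inconsistent graph has no solution and is rejected by the first test.
For a consistent one, the first phase computes $\closure(G)$, which has
the same solutions and the same tight closure as $G$.
This is a closed integer graph, and it is coherent because the paths
$i_0 \cdots i_p$ and $\bari_p \cdots \bari_0$ have equal weights.
Now apply Theorems~\ref{thm:main} and~\ref{thm:solutions} to it.
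The operation counts are shown in the figure.
\qed
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that the tight closure of a closed, $\Zset$-consistent
integer octagonal graph is the table of distances between its nodes
once an origin has been attached.
This reduces the tight closure theorem and its consistency test to
inequality~\eqref{eq:key}.
It also explains why a single update is enough: the origin is the only
node still worth passing through.

Lemma~\ref{lem:bypass} moves an integer weight out of a floor, and it
relies on all unary bounds being rounded in the same way.
It therefore does not cover systems that mix integer and real variables,
a case raised in~\cite[Section~3.5]{Jourdan17}.
We leave open whether a similar construction is useful there.

\end{document}
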